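# Nearly Tight Bounds on Right-Sketch Size for Online Projection Matrix Vector Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast solvers for linear programs and empirical risk minimization repeatedly multiply a vector by an $n\times n$ projection $P$ whose diagonal weights change adaptively. Qin, Song, Zhang and Zhuo answer each query with a fresh sketch on the right. This takes $\widetilde O(T/\epsilon^2)$ sketch rows for $T$ rounds with coordinate-wise error $\epsilon$.

We determine, within a factor $O(\log n)$, how many rows are needed. We consider schemes that fix their sketch in advance, replace each query by one vector in its row space, and are accurate for both $P$ and $I-P$. Log-weights are polynomially bounded. If round $t$ changes $k_t$ weights and $\sum_t k_t^\gamma\le T$ for some $\gamma\in[0,1]$, then for $\epsilon\le n^{-1/4}$ the answer is
$$\min\{n,\ \epsilon^{-2}+(T/\epsilon^2)^{1/(1+\gamma)}\}.$$
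If the log-weights travel Euclidean distance at most $T$, then for $\epsilon\le 1/40$ it is $\min\{n,\epsilon^{-2}+T/\epsilon\}$. The lower bounds are unconditional.

For $\sqrt n$ rounds at unit speed and $\epsilon=n^{-1/4}$, the $n$ rows used before become $\widetilde\Theta(n^{3/4})$ with exact weights and $\widetilde\Theta(n^{2/3})$ with dyadic lazy updates. These savings concern the error of each query. Unbiased answers with the original variance still need $\Omega(n)$ rows. We also give a counterexample to the claim that importance sampling is a $(1,\log(1/\delta),\delta)$-coordinate-wise embedding.

## 1 INTRODUCTION

Online projection matrix vector multiplication (OPMv) is the inner loop of the central path method. A matrix $A\in\mathbb R^{d\times n}$ of rank $d$ is given in advance. Each round brings positive weights $W=\mathrm{diag}(w)$ and a vector $h$. The dual and primal steps require approximations of $Ph$ and $(I-P)h$, where
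$$P=P(w)=\sqrt W A^\top(AWA^\top)^{-1}A\sqrt W .$$
The next weights and the next vector depend on these answers.

Several solvers speed up this product by dimensionality reduction. Cohen et al. (2019) sample the coordinates of $h$, Lee et al. (2019) sketch on the left of $P$, and Song and Yu (2021) sketch on the right. Qin et al. (2023) place all three in one inverse maintenance framework and recommend the right sketch. It replaces $h$ by $\widetilde h=R_t^\top R_th$ and returns $P\widetilde h$ and $(I-P)\widetilde h$, so both steps are exactly feasible. To cope with adaptivity, their data structure stores a batch $\mathsf R$ with an independent $R_t$ for every round. The batch consists of $\sqrt n$ sketches of $\sqrt n$ rows each.

We ask how small this batch can be. A scheme may choose $\widetilde h$ anywhere in the row space of $\mathsf R$. Every coordinate of both outputs must be within $\epsilon\|h\|_2$ of its true value. The answer depends on how the weights move.

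| Weights or guarantee | Optimal number of rows |
|---|---|
| Arbitrary weights in every round | $\Theta(n)$ |
| Log-weights move at unit $\ell_2$ speed | $\widetilde\Theta(n^{3/4})$ |
| The same, with dyadic lazy updates | $\widetilde\Theta(n^{2/3})$ |
| One weight changes per round | $\widetilde\Theta(n^{1/2})$ |
| Unbiased answers, variance $O(\epsilon^2)$ per coordinate | $\Theta(n)$ |

Table 1: Our bounds for $\sqrt n$ rounds of unit queries and $\epsilon=n^{-1/4}$. Fresh sketching uses $\widetilde\Theta(n)$ rows in every case.

Our contributions are the following.

- We prove unconditional lower bounds on the number of rows for every $\epsilon\le1/40$ (Theorem 4.1). The sketch may depend on $A$, and the scheme may use unlimited computation. The adversary sees only the answers.
- We match these bounds within a factor $O(\log n)$ using Gaussian sketches (Theorem 5.1). Log-weights are assumed polynomially bounded. For sparse updates we also assume $\epsilon\le n^{-1/4}$, which is the accuracy of a $\sqrt n$-row sketch up to logarithms.
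- We show that importance sampling does not have the tail bound stated in Lemma 6.3 of Qin et al. (2023). Any sparsification that is accurate for both outputs can need $\Omega(\min\{n,\sqrt n/\epsilon\})$ nonzero entries (Proposition 6.1).
- We show that the original batch size is optimal for unbiased answers with the original variance (Proposition 7.2). The analysis of their empirical risk minimization (ERM) solver uses such answers, so we do not obtain a faster solver.

### 1.1 Related Work

**Robust Sketching.** Changing to a fresh sketch only when necessary is the sketch switching method of Ben-Eliezer et al. (2020). Ben-Eliezer et al. (2022) combine robust sketches with sparse recovery for moment estimation. Our upper bound is in the same spirit, but the role of its persistent sketch is different. Hassidim et al. (2020) use differential privacy to replace $T$ copies of a sketch by about $\sqrt T$, and Song et al. (2023) bring this technique to projection maintenance. It yields aggregated numerical estimates, which need not be feasible steps. We know of no earlier lower bound for right sketches under adaptive weights.

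**Adaptive Attacks.** Hardt and Woodruff (2013), Cohen et al. (2023), and Cohen and Stemmer (2026) attack estimators that see only a linear sketch of the input. Our schemes see the entire input and are restricted only in their output. We therefore use a different attack, based on boosting (Freund and Schapire, 1997; Friedman et al., 2000) and on the sign-pattern counting of Alon et al. (1985).

**Widths.** For fixed weights, our question is a version of the Kolmogorov width of the Euclidean ball in $\ell_\infty$ (Kashin, 1977; Garnaev and Gluskin, 1984). This is the source of the term $\epsilon^{-2}$, which is classical. The dependence on the movement of the weights is our contribution.

**Roadmap.** Section 2 explains the ideas, and Section 3 defines the model. Sections 4 and 5 give the lower and upper bounds. Section 6 treats importance sampling. Section 7 specializes the bounds to the central path parameters. Sections 8 and 9 discuss limitations and conclude. Deferred proofs are in the appendix.

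**Notations.** We write $\Pi_L$ for the orthogonal projection onto a subspace $L$, $\mathrm{dist}$ for Euclidean distance, and $\mathrm{row}(R)$ for the row space of $R$. The entrywise product is $\circ$, and scalar functions act entrywise on vectors. The letters $c,C$ denote positive absolute constants that may change between statements. We assume $n$ exceeds a large constant. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$. Throughout, $\xi$ is a standard Gaussian vector and $\mathrm{gw}(X)=\mathbb E\sup_{x\in X}\langle\xi,x\rangle$.

## 2 TECHNICAL OVERVIEW

**An Accurate Scheme is a Weak Learner.** The adversary arranges that one row of $P$ is essentially a spike together with $\sigma\circ p$. Here $\sigma$ is a sign vector of length $\nu$, and $p$ is controlled by the weights. It then queries the direction $\sigma\circ p$. An accurate answer has small coordinates and is correlated with the query. It is therefore a weak predictor of the labels $\sigma$ under the example weights $p$.

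After $O(\epsilon^2\nu)$ rounds, boosting combines these answers into a strong predictor, which still lies in $\mathrm{row}(\mathsf R)$. A subspace of dimension much smaller than $\nu$ cannot predict random labels. Each round changes at most $\nu$ weights, so the attack costs $O(\epsilon^2\nu^{1+\gamma})$.

**A Public Sketch Fails in Few Directions.** Let $b\approx\epsilon^{-2}$. A union bound suggests that a fresh sketch needs $\widetilde O(b+k)$ rows to survive $k$ weight changes. For the lazy updates in Table 1, this would give only $n^{3/4}$ rows.

We pay for the $\widetilde O(k)$ rows only once. We keep one Gaussian matrix $G$ with $m=\widetilde O(k)$ rows for the entire run, and we allow the adversary to learn it. For fixed weights, the probability that $G$ fails in $b$ independent directions is $e^{-\Omega(mb)}$. There are only $e^{O(n\log n)}$ essentially different weight vectors. When $k\ge b\ge\sqrt n$, the matrix $G$ therefore works for all weights at once, modulo a subspace of dimension less than $b$ that depends on the weights.

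**Putting Things Together.** We show that $\widetilde O(b)$ fresh rows repair this failure for the next $k$ weight changes, however many queries are asked. The total is $\widetilde O(k+bT/k^\gamma)$ rows. Balancing the two terms gives $k=(Tb)^{1/(1+\gamma)}$, which matches the attack.

## 3 PRELIMINARY

Define
$$F(w)=\begin{bmatrix}P(w)\\ I-P(w)\end{bmatrix}\in\mathbb R^{2n\times n},\qquad \|x\|_w=\|F(w)x\|_\infty .$$
We have $F(w)^\top F(w)=I$, so the rows of $F(w)$ have norm at most $1$. Moreover,
$$\|x\|_\infty\le2\|x\|_w,\qquad \|x\|_2\le\sqrt{2n}\,\|x\|_w.\tag{1}$$

**Definition 3.1 (Right-sketch scheme).** Let $\mathcal W=[e^{-n^2},e^{n^2}]^n$. A scheme with $N$ rows receives $A$ and $w_0\in\mathcal W$. It chooses $\mathsf R\in\mathbb R^{N\times n}$, possibly at random. In round $t$, an adversary who has seen all earlier answers sends $w_t\in\mathcal W$ and $h_t\in\mathbb R^n$. The scheme chooses $\widetilde h_t\in\mathrm{row}(\mathsf R)$ and returns $P(w_t)\widetilde h_t$ and $(I-P(w_t))\widetilde h_t$. The answer is *accurate* if
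$$\|\widetilde h_t-h_t\|_{w_t}\le\epsilon\|h_t\|_2.$$

**Definition 3.2 (Budgets).** Let $k_t$ be the number of coordinates in which $w_t$ and $w_{t-1}$ differ, and let $T\ge1$.

- For $\gamma\in[0,1]$, the *$\gamma$-budget* requires $\sum_tk_t^\gamma\le T$, where $0^0=0$. In this case put $K=\epsilon^{-2}+(T/\epsilon^2)^{1/(1+\gamma)}$.
- The *length budget* requires $\sum_t\|\ln w_t-\ln w_{t-1}\|_2\le T$. In this case put $K=\epsilon^{-2}+T/\epsilon$.

The scheme knows the budget. It is *valid* if, for every $A$, $w_0$ and adversary within the budget, all its answers are accurate with probability at least $1/2$.

The case $\gamma=0$ counts rounds with a change, and $\gamma=1$ counts single-weight updates. The case $\gamma=1/2$ arises from lazy updates. The number of queries is not limited.

**Fact 3.3 (Gaussian concentration; see Vershynin, 2018).** *Suppose $f_1,\dots,f_M$ are $1$-Lipschitz and $\Pr[f_i(\xi)\le\mu]\ge1/2$ for each $i$. Then $\mathbb E\max_if_i(\xi)\le\mu+C\sqrt{\ln(2M)}$. Also, for $\xi\in\mathbb R^m$ we have $\Pr[|\|\xi\|_2-\sqrt m|\ge u]\le2e^{-cu^2}$.*

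**Theorem 3.4 (Escape through a mesh; Gordon, 1988; see Vershynin, 2018).** *Let $X$ be a set of unit vectors in $\mathbb R^n$. Let $R$ be an $r\times n$ matrix of i.i.d. centered Gaussians with $r\ge C\,\mathrm{gw}(X)^2$. Then $X\cap\ker R=\emptyset$ with probability at least $1-2e^{-cr}$.*

**Theorem 3.5 (Warren, 1968; Pollack and Roy, 1993).** *Any $M$ real polynomials of degree at most $D$ in $s\le M$ variables have at most $(CDM/s)^s$ sign patterns in $\{-,0,+\}^M$.*

**Theorem 3.6 (van den Brand et al., 2021, Theorem 1.2).** *Let $B\in\mathbb R^{M\times N}$ and $y\in\mathbb R^M$ have entries bounded by $U$. With high probability, one can minimize $\|Bx-y\|_1$ to additive error $\delta$ in time $\widetilde O((MN+N^{2.5})\log(U/\delta))$.*

## 4 LOWER BOUND VIA BOOSTING

**Theorem 4.1.** *Let $0<\epsilon\le1/40$. Under either budget, every valid right-sketch scheme has $N=\Omega(\min\{n,K\})$ rows.*

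The term $\epsilon^{-2}$ comes from the standard rank bound for perturbed identity matrices (see Alon, 2009).

**Lemma 4.2.** *Let $\epsilon\le1/40$, and let $V\subseteq\mathbb R^n$ have dimension less than $c\min\{n,\epsilon^{-2}\}$. For any $w$, fewer than $n/10$ indices $j$ admit $v\in V$ with $\|v-e_j\|_w\le\epsilon$.*

We say that a subspace of $\mathbb R^\nu$ *fits* $\sigma\in\{\pm1\}^\nu$ if it contains a vector $u$ with $\sigma_ju_j>0$ for at least $3\nu/4$ indices $j$.

**Lemma 4.3.** *There are constants $c_0,\nu_0>0$ with the following property. For every $\nu\ge\nu_0$ there is $\Sigma\in\{\pm1\}^{\nu\times\nu}$ such that every subspace of dimension at most $c_0\nu$ fits fewer than $\nu/10$ rows of $\Sigma$.*

For $\max\{\nu_0,\epsilon^{-2}\}\le\nu\le n/2$, the hard instance is
$$A=\begin{bmatrix}I_\nu&\Sigma&0\end{bmatrix}\in\mathbb R^{\nu\times n}.$$
The initial weights on the three blocks are $\nu^3$, $1/4$ and $1$. The large weights on the first block switch off the rows of $\Sigma$. The adversary switches one row on after $\mathsf R$ has been fixed.

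**Algorithm 1 (The adversary).**

1. Choose $i\in[\nu]$ uniformly, and let $\sigma$ be row $i$ of $\Sigma$. Set $u=0\in\mathbb R^\nu$ and $\theta=1/(18\epsilon^2\sqrt\nu)$.
2. Stop if $\sigma_ju_j>0$ for at least $3\nu/4$ indices $j$.
3. Put $p_j=1/(1+e^{\sigma_ju_j})$. Set weight $i$ to $\nu$, and set weight $\nu+j$ to $p_j^2$ for each $j\in[\nu]$. Query $h=(0,\sigma\circ p,0)/\|p\|_2$.
4. Add the two outputs to obtain $\widetilde h$. Stop if the answer is inaccurate.
5. Let $v$ be the second block of $\widetilde h$. Set $u\leftarrow u+\theta v$ and return to step 2.

**Lemma 4.4 (Weak learning).** *If $\epsilon\le 1/40$, every accurate answer in Algorithm 1 satisfies $\langle\sigma\circ p,v\rangle\ge\sqrt\nu/8$ and $\|v\|_2\le3\epsilon\sqrt\nu$.*

**Lemma 4.5 (Cost of the attack).** *If $\epsilon\le1/40$, Algorithm 1 stops within $201\epsilon^2\nu$ rounds. Each round changes at most $\nu$ weights. The log-weights move by $2\ln\nu$ in the first round and by at most $1/(3\epsilon)$ in each later round. Their total movement is at most $69\epsilon\nu$.*

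These lemmas and Theorem 4.1 are proved in Appendix A.

## 5 REUSING SKETCHES

**Theorem 5.1.** *Assume $0<\epsilon\le n^{-1/4}$ for a $\gamma$-budget, or $0<\epsilon\le1/40$ for the length budget. There is a right-sketch scheme with $N=O(\min\{n,K\log n\})$ rows whose answers are all accurate with probability at least $1-n^{-10}$. Its sketch does not depend on $A$ or $w_0$.*

We state the ingredients here and prove them in Appendix B. In this section and in that appendix, $b=\lceil\epsilon^{-2}\rceil$.

### 5.1 Useful Tools

A subspace $V$ is *$\epsilon$-good for $w$* if every $h$ admits $v\in V$ with $\|v-h\|_w\le\epsilon\|h\|_2$. Define
$$X(w,\epsilon)=\{x:\ \|x\|_2=1,\ x=F(w)^\top a\text{ for some }a\text{ with }\|a\|_1\le1/\epsilon\}.$$

**Lemma 5.2 (Duality).** *If $V^\perp\cap X(w,\epsilon)=\emptyset$, then $V$ is $\epsilon$-good for $w$.*

**Lemma 5.3 (Reweighting).** *Let $w,w'$ be positive weights and $D=\mathrm{diag}(\sqrt{w'/w})$.*

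1. *If $y=P(w)x$ and $z=x-y$, then $P(w')Dy=Dy$ and $P(w')D^{-1}z=0$.*
2. *If $\|\ln w'-\ln w\|_\infty\le1/n$, then $\|x\|_{w'}\le2\|x\|_w$ for all $x$.*
3. *If $w$ and $w'$ differ only on $S$, then all rows of $F(w')-F(w)$ lie in the span of the $2|S|$ rows of $F(w)$ indexed by $S\cup(n+S)$.*

The next lemma is the main tool. Allowing $q$ exceptional dimensions multiplies the exponent in the usual embedding bound by $q$.

**Lemma 5.4 (Embedding modulo a small subspace).** *Let $\mathcal L$ be a family of at most $e^s$ subspaces of $\mathbb R^n$, each of dimension at most $s$. Let $q\ge1$ be an integer and $m\ge C(s+q)$. Let $G\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1-e^{-cmq}$, there is a subspace $Z$ with $\dim Z<q$ such that*
$$\tfrac12\,\mathrm{dist}(x,Z)\le\mathrm{dist}(Gx,GZ)\le2\,\mathrm{dist}(x,Z)\quad\text{for all }L\in\mathcal L,\ x\in L.\tag{2}$$

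### 5.2 Design the Sketch for Sparse Updates

Let $k=\lceil K\rceil$. Let $\mathcal L(w)$ be the family of spans of at most $3k$ rows of $F(w)$.

**Lemma 5.5.** *Suppose (2) holds for $G$, the family $\mathcal L(w)$, and some $Z$ with $\dim Z\le b$. Let*
$$Y=\ker G\cap\bigcup_{w'}X(w',\epsilon/2),$$
*where $w'$ ranges over all weights that differ from $w$ in at most $k$ coordinates. If $Y$ is nonempty, then $\mathrm{gw}(Y)=O(\sqrt{b\ln n})$.*

The bound does not grow with $k$. This is what allows a small fresh sketch to survive many changes.

**Algorithm 2 (The scheme for a $\gamma$-budget).**

- INIT. Draw a Gaussian matrix $G$ with $m=\lceil C_1k\ln n\rceil$ rows. Draw $1+\lfloor k\epsilon^2\rfloor$ further independent Gaussian matrices $R_1,R_2,\dots$ with $r=\lceil C_2b\ln n\rceil$ rows each. Stack them all to form $\mathsf R$. Start epoch $e=1$ with base $w_0$.
- UPDATE$(w_t)$. If $w_t$ differs from the base in more than $k$ coordinates, start the next epoch with base $w_t$.
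- QUERY$(h_t)$. Use the vector $\widetilde h_t\in V_e=\mathrm{row}(G)+\mathrm{row}(R_e)$ that minimizes $\|\widetilde h_t-h_t\|_{w_t}$. Break ties by least Euclidean norm.

### 5.3 Design the Sketch for Slow Updates

For the length budget we omit $G$ and draw $1+\lfloor\epsilon T\rfloor$ matrices $R_e$. A new epoch starts when $\ln w_t$ is at distance more than $1/\epsilon$ from the logarithm of the base.

**Lemma 5.6.** *Fix $w$, and let $Y$ be the union of $X(w',\epsilon)$ over all $w'$ with $\|\ln w'-\ln w\|_2\le1/\epsilon$. Then $\mathrm{gw}(Y)=O(\sqrt{b\ln n})$.*

### 5.4 Implementing the Query

The minimization in QUERY refers to $P(w_t)h_t$, but the scheme does not have to compute this product.

**Proposition 5.7.** *Run the scheme of Theorem 5.1 with $\epsilon/4$ in place of $\epsilon$. Given constant-time access to the entries of $P(w_t)$ and $P(w_t)\mathsf R^\top$, each query can be answered with error $\epsilon$, with high probability, in expected time $\widetilde O(nN+N^{2.5})$.*

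Both matrices can be read from the block inverse of Qin et al. (2023) when that inverse is held explicitly. For $N=\widetilde O(n^{2/3})$, the bound is $\widetilde O(n^{5/3})$.

## 6 SEPARATING IMPORTANCE SAMPLING FROM COORDINATE-WISE EMBEDDING

In this section $b$ is the sample size parameter. The importance sampling matrix $D$ is diagonal with independent entries. The entry $D_{jj}$ equals $1/p_j$ with probability $p_j=\min\{1,b(h_j^2/\|h\|_2^2+1/n)\}$, and is zero otherwise.

An $(\alpha,\beta,\delta)$-coordinate-wise embedding must satisfy three conditions for all unit vectors $g,h$. The estimate $g^\top Dh$ is unbiased, its variance is at most $\alpha/b$, and
$$\Pr\big[|g^\top Dh-g^\top h|\ge\beta/\sqrt b\big]\le\delta.\tag{3}$$
Lemma 6.3 of Qin et al. (2023) asserts (3) with $\beta=\log(1/\delta)$.

**Proposition 6.1.**

1. *If $b\le n/4$ and $\delta<2b/n$, then (3) for all unit $g,h$ requires $\beta\ge\frac14\sqrt{n/b}$.*
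2. *For $\epsilon\le1/40$, there are $A$, $w$ and a unit vector $h$ such that every $\widetilde h$ with $\|\widetilde h-h\|_w\le\epsilon$ has $\Omega(\min\{n,\sqrt n/\epsilon\})$ nonzero entries.*

The proof is in Appendix C. With $b=\sqrt n$ and $\delta=1/n$, part 1 gives $\beta\ge n^{1/4}/4$. The published proof bounds $|g_j(D_{jj}-1)h_j|$ by $|g_jh_j|$, which loses a factor of about $1/p_j$. Its mean and variance bounds remain valid. Our example does not contradict the analysis of Cohen et al. (2019), which needs only a much weaker bound on each coordinate.

## 7 APPLICATION: THE CENTRAL PATH PARAMETERS

Consider $T$ rounds with $\|\ln w_t-\ln w_{t-1}\|_2\le1$. Lazy methods evaluate the projection at approximate weights $\widetilde w_t$.

We use the dyadic rule of Lee and Vempala (2021) in the following form. Let $\Lambda=1+\lfloor\log_2T\rfloor$ and $\widetilde w_0=w_0$. In round $t$, set $\widetilde w_{t,j}=w_{t,j}$ if, for some $2^\ell$ dividing $t$,
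$$|\ln w_{t,j}-\ln w_{t-2^\ell,j}|\ge1/(20\Lambda).$$
Otherwise keep the previous value.

**Theorem 7.1.** *Let $T=\lfloor\sqrt n\rfloor$ and $\epsilon=n^{-1/4}$, and let the log-weights move at most unit distance in each of $T$ rounds. The optimal number of rows of a right-sketch scheme is $\widetilde\Theta(n^{3/4})$ if answers refer to $P(w_t)$. It is $\widetilde\Theta(n^{2/3})$ if they refer to $P(\widetilde w_t)$.*

The ERM analysis of Qin et al. (2023, Lemma H.5) adds up unbiased errors over many rounds. For guarantees of that kind, there is no saving.

**Proposition 7.2.** *Consider a right-sketch scheme that answers $T$ unit queries with fixed weights $w$.*

1. *Suppose that, conditioned on the earlier answers, each $\widetilde h_t$ has mean $h_t$ and variance at most $\alpha/b$ in every coordinate. Then $N\ge\frac12\min\{n,bT/\alpha\}$.*
2. *Suppose that for every query sequence, $\|\sum_t(\widetilde h_t-h_t)\|_w\le E$ with probability at least $1/2$, where $0<E\le T/40$. Then $N=\Omega(\min\{n,T^2/E^2\})$.*

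For $T=b=\sqrt n$ and $\alpha,E=O(1)$, both bounds are $\Omega(n)$. The proofs are in Appendix C.

## 8 LIMITATION

Our bounds count sketch rows and are not running-time lower bounds. They concern a sketch fixed at initialization, with one vector $\widetilde h$ used for both outputs. They do not cover left sketches, or schemes that need to approximate only one of the two outputs. Our upper bounds give biased answers, use access to $P$ itself, and do not reduce the cost of maintaining $P$.

We treat diagonal weights only. For the $\gamma$-budgets, the matching upper bound is proved only for $\epsilon\le n^{-1/4}$. For larger $\epsilon$, our bound on the exceptional subspace can exceed the size of a fresh sketch, and we leave that range open.

## 9 CONCLUSION

For feasible right sketching at central path accuracy, a fresh sketch in every round is nearly optimal if the weights are arbitrary or the answers must be unbiased. If each answer only needs to be accurate and the weights move slowly, polynomially fewer rows suffice. Boosting shows that our savings are the largest possible in this model, up to logarithmic factors.

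# Appendix

**Roadmap.** Appendix A proves the lower bound, and Appendix B proves the upper bound. Appendix C proves the statements about sampling and the central path parameters.

## A MISSING PROOFS FOR SECTION 4

### A.1 Two Rank Bounds

*Proof of Lemma 4.2.* Let $J$ be the set of such indices. Take one witness for each $j\in J$, restrict it to the coordinates in $J$, and use these vectors as the rows of a square matrix $B$. By (1), every entry of $B-I$ has magnitude at most $2\epsilon$. Hence
$$\dim V\ge\mathrm{rank}\,B\ge\frac{(\mathrm{tr}B)^2}{\|B\|_F^2}\ge\frac{0.81|J|^2}{2|J|+4\epsilon^2|J|^2}.$$
If $|J|\ge n/10$, the right side is $\Omega(\min\{n,\epsilon^{-2}\})$. This contradicts the assumption when $c$ is small enough. ∎

*Proof of Lemma 4.3.* Let $s=\lfloor c_0\nu\rfloor$. A $\nu\times\nu$ matrix of rank at most $s$ has entries that are quadratic polynomials in $2\nu s$ variables. By Theorem 3.5, such matrices have at most $(C\nu/s)^{2\nu s}$ sign patterns. This is at most $e^{\nu^2/200}$ when $c_0$ is small and $\nu$ is large.

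Choose $\Sigma$ uniformly at random. Fix a sign pattern and a set of at least $\nu/10$ rows. By Hoeffding's inequality, $\Sigma$ agrees with the pattern on at least three quarters of the entries in these rows with probability at most $e^{-\nu^2/80}$. For large $\nu$ we have $2^\nu e^{\nu^2/200-\nu^2/80}<1$. So some $\Sigma$ has no such agreement, for any pattern and any set of rows.

Suppose a subspace of dimension at most $s$ fits at least $\nu/10$ rows of this $\Sigma$. Its witnesses, padded with zero rows, form a matrix of rank at most $s$ with such an agreement. This is a contradiction. ∎

### A.2 Analysis of the Adversary

*Proof of Lemma 4.4.* Let $\eta=\widetilde h-h$. Accuracy and (1) give $\|P\eta\|_\infty\le\epsilon$ and $\|\eta\|_\infty\le2\epsilon$. Since $\epsilon\sqrt\nu\ge1$, we get $\|v\|_2\le1+2\epsilon\sqrt\nu\le3\epsilon\sqrt\nu$.

Let $a_1,\dots,a_\nu$ be the rows of $A\sqrt W$. They span the range of $P$, so we can write $P\eta=\sum_l\lambda_la_l$. For $l\in[\nu]$, coordinate $l$ of this vector is $\lambda_l\sqrt{w_l}$. Therefore $|\lambda_i|\le\epsilon\nu^{-1/2}$, and $|\lambda_l|\le\epsilon\nu^{-3/2}$ for $l\ne i$.

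As $0<p_j<1$, we have $\|a_i\|_2^2\le2\nu$ and $|\langle a_i,a_l\rangle|\le\nu$ for $l\neq i$. Thus
$$|\langle a_i,\eta\rangle|=|\langle a_i,P\eta\rangle|\le2\epsilon\sqrt\nu+\nu\cdot\epsilon\nu^{-3/2}\cdot\nu=3\epsilon\sqrt\nu .$$
Now $a_i=\sqrt\nu e_i+(0,\sigma\circ p,0)$, so
$$\langle\sigma\circ p,v\rangle=\|p\|_2+\langle a_i,\eta\rangle-\sqrt\nu\,\eta_i\ge\|p\|_2-5\epsilon\sqrt\nu .$$
The adversary did not stop in step 2, so more than $\nu/4$ indices have $p_j\ge1/2$. Hence $\|p\|_2\ge\sqrt\nu/4$. The claim follows from $5\epsilon\le1/8$. ∎

*Proof of Lemma 4.5.* Consider the logistic loss
$$\Psi(u)=\sum_{j=1}^\nu\ln(1+e^{-\sigma_ju_j}).$$
Its gradient is $-\sigma\circ p$, and its Hessian is at most $I/4$. After an accurate answer,
$$\begin{aligned}\Psi(u)-\Psi(u+\theta v)&\ge\theta\langle\sigma\circ p,v\rangle-\theta^2\|v\|_2^2/8\\&\ge\theta\sqrt\nu/8-9\theta^2\epsilon^2\nu/8\\&=1/(288\epsilon^2),\end{aligned}$$
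where the second step uses Lemma 4.4 and the third uses the value of $\theta$. Since $\Psi(0)=\nu\ln2$ and $\Psi\ge0$, there are at most $200\epsilon^2\nu$ accurate rounds. There is at most one inaccurate round, and $\epsilon^2\nu\ge1$. This proves the bound on the number of rounds.

The first round changes only weight $i$, from $\nu^3$ to $\nu$. Later rounds change only the second block. The map $u_j\mapsto\ln p_j^2$ is $2$-Lipschitz, so each later round moves the log-weights by at most $2\theta\|v\|_2\le1/(3\epsilon)$. The total is at most $2\ln\nu+67\epsilon\nu$. This is at most $69\epsilon\nu$ because $\ln\nu\le\sqrt\nu\le\epsilon\nu$. ∎

*Proof of Theorem 4.1.* An adversary may query $e_j$ for a uniformly random $j$ without changing any weight. By Lemma 4.2, a valid scheme therefore has $N=\Omega(\min\{n,\epsilon^{-2}\})$.

For the $\gamma$-budget and the length budget, respectively, set
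$$\nu=\Big\lfloor\min\Big\{\frac n2,\Big(\frac{T}{201\epsilon^2}\Big)^{1/(1+\gamma)}\Big\}\Big\rfloor,\qquad \nu=\Big\lfloor\min\Big\{\frac n2,\frac{T}{69\epsilon}\Big\}\Big\rfloor .$$
If $\nu<\max\{\nu_0,\epsilon^{-2}\}$, the first bound already proves the theorem. Otherwise, Lemma 4.5 shows that Algorithm 1 respects the budget and keeps the weights in $\mathcal W$.

Suppose $N\le c_0\nu$, and let $V$ be the restriction of $\mathrm{row}(\mathsf R)$ to the second block. The vector $u$ always lies in $V$. If all answers are accurate, the adversary stops in step 2, so $V$ fits row $i$ of $\Sigma$. The index $i$ is independent of $\mathsf R$, so by Lemma 4.3 this has probability less than $1/10$. Hence a valid scheme has $N>c_0\nu$. The two bounds together prove the theorem. ∎

## B MISSING PROOFS FOR SECTION 5

### B.1 Tools

*Proof of Lemma 5.2.* Write $F=F(w)$. Linear programming duality gives
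$$\min_{v\in V}\|F(h-v)\|_\infty=\max\{\langle F^\top a,h\rangle:\ \|a\|_1\le1,\ F^\top a\in V^\perp\}.$$
Every feasible $a$ has $\|F^\top a\|_2<\epsilon$. Otherwise, normalizing $F^\top a$ would give a point of $V^\perp\cap X(w,\epsilon)$. So the maximum is at most $\epsilon\|h\|_2$. ∎

*Proof of Lemma 5.3.* The range of $P(w)$ is $W^{1/2}\,\mathrm{range}(A^\top)$, and its kernel is $W^{-1/2}\ker A$. This gives part 1. Writing $P'=P(w')$, part 1 implies
$$(P'-P(w))x=(I-P')(D-I)y+P'(I-D^{-1})z.\tag{4}$$

For part 2, we have $\|D^{\pm1}-I\|\le1/n$. The two terms on the right of (4) are orthogonal, as are $y$ and $z$. Hence $\|(P'-P(w))x\|_2\le\|x\|_2/n$, which is at most $\|x\|_w$ by (1). Both blocks of $F(w)x$ therefore change by at most $\|x\|_w$ in each coordinate.

For part 3, suppose $x$ is orthogonal to the stated rows. Then $y$ and $z$ vanish on $S$, so (4) is zero. Thus $x$ is orthogonal to every row of $F(w')-F(w)$. ∎

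*Proof of Lemma 5.4.* For each subspace $Z$ and each $L\in\mathcal L$, fix a $1/10$-net of the unit sphere of $\Pi_{Z^\perp}L$ with at most $21^s$ points. Let $\mathcal M(Z)$ be the union of these nets over $L$. It does not depend on $G$, and $|\mathcal M(Z)|\le e^{5s}$.

Call $u\in\mathcal M(Z)$ *bad for $Z$* if $\mathrm{dist}(Gu,GZ)\notin[3/4,5/4]$. Start from $Z_0=\{0\}$. As long as some $u_i\in\mathcal M(Z_{i-1})$ is bad for $Z_{i-1}$, set $Z_i=Z_{i-1}+\mathrm{span}(u_i)$.

We bound the probability that this process takes $q$ steps. There are at most $e^{5sq}$ possible sequences $(u_1,\dots,u_q)$. This collection is deterministic, and each sequence in it is orthonormal. Fix one sequence. The vectors $Gu_i$ are then independent Gaussians. Conditioned on $Gu_1,\dots,Gu_{i-1}$, the quantity $\sqrt m\,\mathrm{dist}(Gu_i,GZ_{i-1})$ is distributed as the norm of a standard Gaussian vector in dimension $m-i+1$.

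Since $q\le m/C$, Fact 3.3 shows that $u_i$ is bad with conditional probability at most $e^{-c'm}$, for an absolute constant $c'$. So the process takes $q$ steps with probability at most
$$e^{5sq}e^{-c'mq}\le e^{-c'mq/2}.$$

Otherwise it stops at a subspace $Z$ with $\dim Z<q$ and no bad point. The linear map $\psi(x)=\Pi_{(GZ)^\perp}Gx$ vanishes on $Z$ and satisfies $\|\psi(x)\|_2=\mathrm{dist}(Gx,GZ)$. Let $M$ be its operator norm on $\Pi_{Z^\perp}L$. The net gives $M\le5/4+M/10$, so $M\le2$. It also gives $\|\psi(u)\|_2\ge3/4-M/10\ge1/2$ for every unit $u\in\Pi_{Z^\perp}L$. Applying these bounds to $\Pi_{Z^\perp}x$ proves (2). ∎

### B.2 Width Bounds

*Proof of Lemma 5.5.* Let $x\in Y$ and $F=F(w)$. By Lemma 5.3(3), we can write $x=F^\top a+x'$, where $\|a\|_1\le2\sqrt b$ and $x'$ lies in the span of at most $2k$ rows of $F$.

We use the block decomposition of Candès et al. (2006). Write $a=a_0+a_1+\cdots$, where $a_0$ holds the $k$ entries of largest magnitude, $a_1$ holds the next $k$, and so on. For $\ell\ge1$ we have $\|a_\ell\|_2\le\|a_{\ell-1}\|_1/\sqrt k$.

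Put $x_0=F^\top a_0+x'$ and $x_\ell=F^\top a_\ell$ for $\ell\ge1$. Each $x_\ell$ lies in a member of $\mathcal L(w)$, and
$$\sum_{\ell\ge1}\|x_\ell\|_2\le\kappa:=2\sqrt{b/k}.$$
We also have
$$\mathrm{dist}(x_0,Z)\le2\,\mathrm{dist}(Gx_0,GZ)\le2\sum_{\ell\ge1}\mathrm{dist}(Gx_\ell,GZ)\le4\kappa,$$
where the first and last steps use (2), and the middle step uses $Gx=0$. Therefore $\sum_{\ell\ge0}\|\Pi_{Z^\perp}x_\ell\|_2\le5\kappa$.

Write $L'=\Pi_{Z^\perp}L$. Since $\|\Pi_Zx\|_2\le1$, every $x\in Y$ satisfies
$$\langle\xi,x\rangle\le\|\Pi_Z\xi\|_2+5\kappa\max_{L\in\mathcal L(w)}\|\Pi_{L'}\xi\|_2 .$$
The first term has expectation at most $\sqrt b$. The maximum is over at most $(2n+1)^{3k}$ subspaces of dimension at most $3k$, so by Fact 3.3 its expectation is $O(\sqrt{k\ln n})$. Multiplying by $5\kappa$ gives $O(\sqrt{b\ln n})$. ∎

*Proof of Lemma 5.6.* For each $w'$, round the entries of $\ln w'-\ln w$ toward zero to obtain an integer vector $\zeta$. Put $w''=w\circ e^\zeta$. Since $\|\zeta\|_1\le\|\zeta\|_2^2\le b$, there are at most $(2n+1)^b$ possible vectors $w''$. The remainder $\Delta=\ln w'-\ln w''$ satisfies $\|\Delta\|_\infty\le1$ and $\|\Delta\|_2\le1/\epsilon$.

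Let $\lambda=C\sqrt{\ln n}$. By a union bound over $2n$ rows, each set $B(w'')=\{x:\|x\|_{w''}\le\lambda\}$ has Gaussian measure at least $1/2$. By Fact 3.3, the function
$$\rho(\xi)=\max_{w''}\mathrm{dist}(\xi,B(w''))$$
has expectation $O(\sqrt{b\ln n})$.

Fix $w'$, and let $\xi''$ be the point of $B(w'')$ nearest to $\xi$. Put
$$y=P(w'')\xi'',\qquad z=\xi''-y,\qquad D=\mathrm{diag}(e^{\Delta/2}),\qquad \xi'=Dy+D^{-1}z.$$
The entries of $y$ and $z$ have magnitude at most $\lambda$. Lemma 5.3(1) then gives $\|\xi'\|_{w'}\le2\lambda$. Since $|e^{\pm\Delta_j/2}-1|\le|\Delta_j|$, we also have $\|\xi'-\xi''\|_2\le2\lambda/\epsilon$. Thus every $x=F(w')^\top a\in X(w',\epsilon)$ satisfies
$$\langle\xi,x\rangle\le\|a\|_1\|\xi'\|_{w'}+\|\xi-\xi'\|_2\le4\lambda/\epsilon+\rho(\xi).$$
The right side does not depend on $w'$ or $x$. Taking expectations proves the lemma. ∎

### B.3 Size and Correctness

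*Proof of Theorem 5.1.* If the construction would have at least $n$ rows, use $\mathsf R=I$ and $\widetilde h_t=h_t$. So we may assume that it has fewer than $n$ rows, and hence fewer than $n$ matrices $R_e$.

*Size for a $\gamma$-budget.* Between two consecutive bases we have $\sum_tk_t>k$. Hence $\sum_tk_t^\gamma\ge k^\gamma$ over those rounds. Since $k^{1+\gamma}\ge T/\epsilon^2$, there are at most $1+T/k^\gamma\le1+k\epsilon^2$ epochs. The supply of matrices therefore suffices, and
$$N\le m+(1+k\epsilon^2)r=O(k\ln n).$$

*The persistent sketch.* Let $\bar w$ be obtained from $w$ by rounding each $\ln w_j$ down to a multiple of $1/n$. As $w$ ranges over $\mathcal W$, there are at most $(2n^3+1)^n\le e^{4n\ln n}$ values of $\bar w$.

Apply Lemma 5.4 to each family $\mathcal L(\bar w)$, with $s=3k\ln(2n+1)$ and $q=b$. The assumption $\epsilon\le n^{-1/4}$ gives $k\ge b\ge\sqrt n$, so $mq\ge C_1n\ln n$. Take $C_1$ large. By a union bound, with probability at least $1-e^{-n}$, every $\bar w$ has a subspace $Z$ of dimension less than $b$ for which (2) holds. Fix such a $G$.

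*The fresh sketches.* Condition on the history up to the choice of the base $w$ of epoch $e$. This history has not used $R_e$, so $R_e$ is still Gaussian. Let $Y$ be the set in Lemma 5.5 for $\bar w$. For large $C_2$, Theorem 3.4 shows that $\ker R_e$ misses $Y$ with probability at least $1-n^{-12}$.

On this event, consider any round $t$ of the epoch. The vectors $\bar w_t$ and $\bar w$ differ in at most $k$ coordinates. So $V_e^\perp=\ker G\cap\ker R_e$ misses $X(\bar w_t,\epsilon/2)$. By Lemma 5.2, $V_e$ is $\epsilon/2$-good for $\bar w_t$. By Lemma 5.3(2), it is $\epsilon$-good for $w_t$. A union bound over the epochs finishes this case.

*The length budget.* Each completed epoch spends more than $1/\epsilon$ of the budget. There are therefore at most $1+\epsilon T$ epochs, and $N=O(K\ln n)$. Condition on the history and the base as before. Lemma 5.6, Theorem 3.4 and Lemma 5.2 show that, with probability at least $1-n^{-12}$, $\mathrm{row}(R_e)$ is $\epsilon$-good throughout epoch $e$. A union bound finishes the proof. ∎

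### B.4 Query Time

*Proof of Proposition 5.7.* If $\mathsf R=I$, multiply directly. Otherwise, let $\|h\|_2=1$, $F=F(w_t)$ and $\epsilon'=\epsilon/4$. By the proof above, the current subspace is $\epsilon'$-good with high probability.

Let $D$ be the sampling matrix of Section 6 with parameter $b'=10/\epsilon'^2$. For each row $g$ of $F$, the estimate $g^\top Dh$ is unbiased and has variance
$$\sum_jg_j^2h_j^2(1/p_j-1)\le1/b'.$$
Let $\widehat y$ be the coordinate-wise median of $O(\log n)$ independent copies of $FDh$. By Chebyshev's and Hoeffding's inequalities, $\|\widehat y-Fh\|_\infty\le\epsilon'$ with high probability. Computing $\widehat y$ takes expected time $\widetilde O(n/\epsilon^2)$.

Let $R$ contain the rows in use in the current epoch. Put $f(x)=FR^\top x-\widehat y$. Some $x$ satisfies $\|f(x)\|_\infty\le2\epsilon'$. Therefore the objective
$$\|f(x)-2\epsilon'\mathbf 1\|_1+\|f(x)+2\epsilon'\mathbf 1\|_1=2\sum_{j=1}^{2n}\max\{|f_j(x)|,2\epsilon'\}$$
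has minimum $8n\epsilon'$. Its entries are polynomially bounded with high probability. Theorem 3.6 finds a point within $2\epsilon'$ of this minimum in time $\widetilde O(nN+N^{2.5})$. Such a point has $\|f(x)\|_\infty\le3\epsilon'$. Thus $\widetilde h=R^\top x$ has error at most $4\epsilon'=\epsilon$. The procedure uses no sketch from a later epoch, so the independence in the proof of Theorem 5.1 is preserved. ∎

## C MISSING PROOFS FOR SECTIONS 6 AND 7

*Proof of Proposition 6.1.* For part 1, take $h=\mathbf 1/\sqrt n$ and $g=e_1$. Then $p_1=2b/n$. With this probability, the error is
$$\frac1{\sqrt n}\Big(\frac n{2b}-1\Big)\ge\frac{\sqrt n}{4b}.$$
Since $\delta<p_1$, condition (3) forces $\beta/\sqrt b\ge\sqrt n/(4b)$.

For part 2, take $A=(\sqrt{n-1},1,\dots,1)$, $w=\mathbf 1$ and $h=(0,1,\dots,1)/\sqrt{n-1}$. Let $\eta=\widetilde h-h$. Then $(P\eta)_1=(\eta_1+\langle h,\eta\rangle)/2$, and $\|\eta\|_\infty\le2\epsilon$ by (1). Hence $\langle h,\widetilde h\rangle\ge1-4\epsilon\ge0.9$. Each nonzero entry of $\widetilde h$ contributes at most $1/(n-1)+2\epsilon/\sqrt{n-1}$ to this inner product. The bound follows. ∎

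*Proof of Theorem 7.1.* *Exact weights.* The sequence satisfies the length budget $T$, so Theorem 5.1 gives $O(n^{3/4}\log n)$ rows.

For the lower bound, split each move of Algorithm 1 into steps of length at most one, and query $0$ in the intermediate rounds. By Lemma 4.5, this takes at most $69\epsilon\nu+201\epsilon^2\nu\le75\epsilon\nu$ rounds. We can therefore take $\nu=\Theta(n^{3/4})$. The proof of Theorem 4.1 gives $N>c_0\nu$.

*Lazy weights.* In a given round, at most $(20\Lambda2^\ell)^2$ coordinates trigger the rule at level $\ell$. If $k_t$ counts the changes in $\widetilde w_t$, then
$$\sum_{t\le T}\sqrt{k_t}\le\sum_{\ell<\Lambda}\frac T{2^\ell}\cdot20\Lambda2^\ell=20\Lambda^2T.$$
Theorem 5.1 with $\gamma=1/2$ gives $\widetilde O(n^{2/3})$ rows.

For the lower bound, let $B\in[4\sqrt\nu,8\sqrt\nu)$ be a power of two. We simulate each round of Algorithm 1 by two aligned blocks of $B$ rounds. Only weight $i$ and the $\nu$ weights of the second block ever move.

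In the first block of rounds, move these $\nu+1$ log-weights to their target values plus one. By Lemma 4.5, the distance is at most
$$\max\{2\ln\nu,1/(3\epsilon)\}+\sqrt{\nu+1}\le4\sqrt\nu.$$
In the second block, move them to their targets. Each of them changes by $1$ during this block, so in its last round the dyadic rule copies all the targets exactly. Make the query of Algorithm 1 in that round, and query $0$ in the others.

The simulation takes at most $16\sqrt\nu\cdot201\epsilon^2\nu$ rounds. We can therefore take $\nu=\Theta(n^{2/3})$, and again $N>c_0\nu$. ∎

*Proof of Proposition 7.2.* Query $e_j$ in all $T$ rounds. Let $\bar h^{(j)}$ be the average of the vectors $\widetilde h_t$. It lies in $V=\mathrm{row}(\mathsf R)$, and the distribution of $V$ does not depend on $j$.

In part 1, the errors are martingale differences. Hence $\mathbb E\bar h^{(j)}=e_j$ and $\mathbb E\|\bar h^{(j)}\|_2^2\le1+\alpha n/(bT)$. By Cauchy–Schwarz,
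$$1=\big(\mathbb E\langle\Pi_Ve_j,\bar h^{(j)}\rangle\big)^2\le\mathbb E\|\Pi_Ve_j\|_2^2\cdot\Big(1+\frac{\alpha n}{bT}\Big).$$
Summing over $j$ gives $n\le N(1+\alpha n/(bT))$, which proves the claim.

In part 2, $\|\bar h^{(j)}-e_j\|_w\le E/T$ with probability at least $1/2$. Choose $j$ uniformly at random and apply Lemma 4.2 with $\epsilon=E/T$. ∎
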